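# A short proof that adaptive scale modularity satisfies the graph clustering axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Laarhoven and Marchiori proposed six axioms for graph clustering quality functions, and showed that a two-parameter family, adaptive scale modularity, satisfies them. Most of their proof concerns richness, which they obtain by establishing an optimality gap in a limiting case and then perturbing. We give a direct proof. If each target cluster is made a clique of volume one, then richness follows by summing a one-line inequality over the clusters. Monotonicity follows by writing the score of a cluster in two ways. The argument also covers boundary parameters that the original proof omits, and determines exactly when richness holds. In particular, uniqueness of the optimum fails at one point of the originally stated range.

## 1. Introduction

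Since the impossibility theorem of Kleinberg (2002), axioms have been a standard way to compare clustering methods. Ackerman and Ben-David (2008) transferred this approach to quality functions, and van Laarhoven and Marchiori (2014) developed it for weighted graphs. The main theorem of the latter paper is that adaptive scale modularity, which has parameters $M$ and $\gamma$, satisfies six axioms. Four can be read off from the formula. The other two are richness, stated for $M\ge0$ and $\gamma\ge1$, and monotonicity, stated for $M\ge0$ and $\gamma\ge2$ (their Theorems 5 and 6).

Richness is the hard part. It asks for a graph on which a prescribed clustering is the unique optimum. The original proof uses disjoint cliques with a common edge weight $k$. For $M=0$ it shows that a nearly optimal clustering has neither too many nor too few clusters, and then that these are the prescribed clusters. This gives an explicit optimality gap. The effect of $M>0$ is bounded from both sides, and finally $k$ is chosen so large that the errors fit inside the gap.

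We give the cliques a common *volume* instead. The prescribed clusters are then exactly the sets with the highest score per unit of volume. All clusterings have the same total volume, so the prescribed one is best. There is no counting of clusters, gap, error estimate or large constant, and one graph serves for all $M\ge0$ and $\gamma\ge1$.

The original statement needs two qualifications, both at $M=0$. Continuity holds only where the formula has no zero denominator. If moreover $\gamma=1$, a prescribed clustering can be made optimal, but in general not uniquely so. We show that both qualifications are unavoidable, and prove everything else as stated.

Sections 2 and 3 fix the notation and recall the axioms. Section 4 states the results, checks the four easy axioms and treats the boundary cases. The complete proofs of richness and monotonicity are Appendices A and B. They use no outside results.

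### 1.1 Related Work

The closest work is the original proof, which is the only earlier proof of the theorem that we know. From it we keep the use of disjoint cliques with self loops, the overlap fractions $|c\cap d|/|c|$, and the splitting of volume into within and between weight. Our bound $w\le\ell v$ is a variant of the first lemma in its Appendix B. That proof assumes $\gamma>1$ for richness. For monotonicity it assumes $M>0$ and computes two partial derivatives.

Two further ideas come from the study of ordinary modularity (Newman and Girvan, 2004). Disconnected modules of equal weight are the extremal example of Fortunato and Barthélemy (2007). Bounding a clustering by the best score per unit of volume of a single set is also a known device; see relative modularity in McDiarmid and Skerman (2025). What we add is the factorization in (4) below, which makes this bound exact even though the denominators depend on the cluster.

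Later axiomatic studies mostly concern other functions or settings. Creusefond, Largillier and Peyronnet (2014) examined the six axioms for a function based on diameters. Browet, Hendrickx and Sarlette (2016) proved impossibility results for graphs without self loops, and gave other functions that satisfy their version of the axioms when self loops are allowed. Willson and Warnow (2024) treated unweighted graphs.

## 2. Definitions and Notation

A *graph* $G=(V,E)$ consists of a finite set $V$ and a symmetric weight function $E:V\times V\to\mathbb R_{\ge0}$. Self loops are permitted. Multiplying all weights by $\alpha>0$ gives the graph $\alpha G$. A *clustering* is a partition of $V$ into non-empty *clusters*. A *quality function* assigns a real number $Q(G,C)$ to each graph $G$ and clustering $C$ of it. A clustering is *optimal* if it maximizes $Q(G,\cdot)$.

The *volume*, *within weight* and *between weight* of a set $c\subseteq V$ are

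$$
v_c=\sum_{i\in c}\sum_{j\in V}E(i,j),\qquad w_c=\sum_{i,j\in c}E(i,j),\qquad b_c=v_c-w_c .
$$

Graphs $(V_1,E_1)$ and $(V_2,E_2)$ *agree around* $S\subseteq V_1\cap V_2$ if $E_1(i,j)=E_2(i,j)$ for all $i\in S$ and $j\in V_1\cup V_2$. Here an edge to an absent node has weight $0$.

## 3. Axioms for Graph Clustering Quality Functions

The six axioms of van Laarhoven and Marchiori (2014) are as follows.

1. **Permutation invariance.** Renaming the nodes leaves $Q$ unchanged.
2. **Scale invariance.** For every $\alpha>0$, the functions $Q(G,\cdot)$ and $Q(\alpha G,\cdot)$ order the clusterings in the same way. For a *family*, the parameters used on $\alpha G$ may be changed, depending only on $\alpha$ and the original parameters.
3. **Richness.** Every non-trivial partition of a finite set $V$ is the unique optimal clustering of some graph on $V$.
4. **Monotonicity.** $Q(G,C)$ does not decrease when weights inside clusters of $C$ are raised and weights between clusters are lowered.
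5. **Locality.** Let $G_1$ and $G_2$ agree around $S$. Let $A$ and $B$ be clusterings of $S$, and let $C_k$ be a clustering of $V_k\setminus S$ for $k=1,2$. Then $Q(G_1,A\cup C_1)\ge Q(G_1,B\cup C_1)$ implies $Q(G_2,A\cup C_2)\ge Q(G_2,B\cup C_2)$.
6. **Continuity.** For fixed $V$ and $C$, the value $Q(G,C)$ depends continuously on the weights.

## 4. Adaptive Scale Modularity

Let $M,\gamma\ge0$, not both zero. *Adaptive scale modularity* is

$$
Q_{M,\gamma}(G,C)=\sum_{c\in C}q(c),\qquad
q(c)=\frac{w_c}{M+\gamma v_c}-\Bigl(\frac{v_c}{M+\gamma v_c}\Bigr)^2. \tag{1}
$$

A denominator vanishes only when $M=0$ and $v_c=0$. The original definition leaves this case open, and we use the convention $0/0=0$. We begin with the four easy axioms.

**Theorem 1.** *The functions $Q_{M,\gamma}$ are permutation invariant and local. They form a scale invariant family in $M$, and $Q_{0,\gamma}$ is scale invariant on its own. For $M>0$ they are continuous at every graph, and for $M=0$ at every graph whose nodes all have positive volume.*

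**Proof.** Renaming nodes preserves $w_c$ and $v_c$. In the locality axiom, the two qualities on $G_k$ differ by $\sum_{c\in A}q(c)-\sum_{c\in B}q(c)$. This involves only edges with an endpoint in $S$, so it is the same for $k=1,2$. Cancelling $\alpha$ in (1) gives

$$
Q_{\alpha M,\gamma}(\alpha G,C)=Q_{M,\gamma}(G,C), \tag{2}
$$

which proves both claims on scale. Finally, (1) is a rational function of the weights, with positive denominators at the stated graphs. ∎

For richness we use the following graph, in which each cluster of $C$ has volume one.

**Definition 1 (Unit clique graph).** The *unit clique graph* $G_C$ of a partition $C$ of $V$ has $E(i,j)=1/|c|^2$ when $i$ and $j$ lie in the same cluster $c\in C$, including when $i=j$. All other weights are $0$.

**Theorem 2.** *If $M+\gamma\ge1$, then every partition $C$ is a $Q_{M,\gamma}$-optimal clustering of $G_C$. If $M+\gamma>1$, it is the only one. In particular, $Q_{M,\gamma}$ is rich whenever $M\ge0$, $\gamma\ge1$ and $(M,\gamma)\ne(0,1)$.*

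**Theorem 3.** *If $M\ge0$ and $\gamma\ge2$, then $Q_{M,\gamma}$ is monotonic.*

Appendices A and B contain the proofs. Together, Theorems 1–3 give the main theorem: for every $\gamma\ge2$, adaptive scale modularity satisfies the six axioms as a family in $M$. For $M=0$ it does so as a single function, with continuity as in Theorem 1.

### 4.1 Relation to Other Quality Functions

Ordinary modularity is (1) with $\gamma=0$ and $M$ replaced by the total volume $v_V$. On $G_C$ it therefore equals $Q_{|C|,0}$. By Theorem 2, every partition with at least two clusters is the unique modularity optimum of its unit clique graph. Van Laarhoven and Marchiori proved richness of modularity by a separate argument.

The same graph gives a single function that satisfies the axioms with no restriction on continuity. Take the community fitness of Lancichinetti, Fortunato and Kertész (2009) with exponent $1/2$, and sum it over the clusters, again with $0/0=0$:

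$$
Q_{\mathrm{sqrt}}(G,C)=\sum_{c\in C}\frac{w_c}{\sqrt{v_c}} .
$$

**Theorem 4.** *$Q_{\mathrm{sqrt}}$ satisfies all six axioms on the class of all graphs.*

This supplement is proved in Appendix C. Theorems 1–3 do not depend on it.

### 4.2 Parameter Dependence Analysis

We now show that the two qualifications at $M=0$ cannot be removed.

**Theorem 5.** *$Q_{M,\gamma}$ is rich if and only if $M>0$ or $\gamma>1$.*

**Proof.** If $M>0$ or $\gamma>1$, choose $\alpha>0$ with $\alpha M+\gamma>1$. By Theorem 2 and (2), $C$ is the unique optimal clustering of $\alpha^{-1}G_C$.

Now let $M=0$ and $0<\gamma\le1$. If all weights are zero, then all clusterings tie. Otherwise every clustering has a cluster of positive volume, and each such cluster satisfies

$$
q(c)\le\frac1\gamma-\frac1{\gamma^2}=q(V)\le0 .
$$

The remaining clusters score $0$. So $\{V\}$ is optimal on every graph, and no other clustering is ever the unique optimum. ∎

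This failure is not caused by our convention. Give clusters of volume zero any fixed score $z$, and let $C$ consist of two clusters of two nodes each. If both have positive volume, then $\{V\}$ is at least as good as $C$, as above. If one has volume zero, then splitting it changes the quality by $z$, and merging it with the other changes the quality by $-z$. In neither case is $C$ the unique optimum.

Nor does any convention make $Q_{0,\gamma}$ continuous everywhere. Put two nodes in separate clusters. With only a self loop of weight $\epsilon>0$ at each node, the quality is $2/\gamma-2/\gamma^2$. With only an edge of weight $\epsilon$ between them, it is $-2/\gamma^2$. Both graphs tend to the zero graph as $\epsilon\to0$.

## 5. Conclusion and Open Questions

With cliques of equal volume, richness becomes an inequality about a single set of nodes. Table 1 compares the resulting parameter ranges with the original ones.

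| | Originally stated | Treated in the original proof | Proved here |
|---|---|---|---|
| Richness | $M\ge0,\ \gamma\ge1$ | $M\ge0,\ \gamma>1$ | if and only if $M>0$ or $\gamma>1$ |
| Monotonicity | $M\ge0,\ \gamma\ge2$ | $M>0,\ \gamma\ge2$ | $M\ge0,\ \gamma\ge2$ |

*Table 1: Parameter ranges for the two non-trivial axioms.*

Like the original construction, ours uses self loops. Browet et al. (2016) report that without them, adaptive scale modularity with $\gamma\ge1$ cannot make every partition the unique optimum. We leave open which partitions remain attainable in that setting for given $M$ and $\gamma$.

## Appendix A. Proof of Theorem 2 (Richness)

Let $d\subseteq V$ be non-empty, and put $x_c=|c\cap d|/|c|\in[0,1]$ for $c\in C$. In $G_C$, the volume and within weight of $d$ are

$$
v=\sum_{c\in C}x_c>0,\qquad w=\sum_{c\in C}x_c^2 .
$$

Write $\ell=\min(1,v)$, $u=\max(1,v)$, $t=M+\gamma v$ and $T=M+\gamma\ge1$. Every $x_c$ is at most $\ell$, and both $1$ and $v$ lie in $[\ell,u]$. Hence

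$$
w\le\ell v,\qquad v=\ell u,\qquad \ell T\le t\le uT . \tag{3}
$$

It follows that

$$
q(d)=\frac wt-\frac{v^2}{t^2}
\;\le\; v\,\frac{\ell}{t}\Bigl(1-\frac ut\Bigr)
\;\le\; v\,\frac{\ell}{t}\Bigl(1-\frac1T\Bigr)
\;\le\; v\,\frac1T\Bigl(1-\frac1T\Bigr). \tag{4}
$$

If $d\in C$, then $v=w=1$ and (4) holds with equality. The volumes of the clusters in any clustering $D$ add up to $v_V=|C|$. Summing (4) over $d\in D$ therefore gives

$$
Q_{M,\gamma}(G_C,D)\le\frac{|C|}{T}\Bigl(1-\frac1T\Bigr)=Q_{M,\gamma}(G_C,C).
$$

For uniqueness, let $T>1$ and let $D$ be optimal. Then every $d\in D$ has equality throughout (4). The last two steps give $uT=t=\ell T$, so $v=1$, and the first then gives $w=1$. Thus $\sum_c x_c(1-x_c)=0$ and $\sum_c x_c=1$. So one $x_c$ is $1$ and the others are $0$, which means that $d\in C$. Hence $D=C$. ∎

## Appendix B. Proof of Theorem 3 (Monotonicity)

Consider a cluster $c$ with within weight $w$ and between weight $b$. Put $v=w+b$, $t=M+\gamma v$ and $r=v/t$. Both $t$ and $r$ are non-decreasing in $v$, and $0\le r\le1/\gamma\le1/2$. The score of the cluster has the two forms

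$$
q(c)=\frac wt-r^2=r(1-r)-\frac bt .
$$

By the first, lowering $b$ with $w$ fixed does not decrease $q(c)$. By the second, raising $w$ with $b$ fixed does not decrease it either, because $r(1-r)$ is increasing on $[0,1/2]$. This includes $M=0$: if $t=0$ occurs in either step, then the fixed numerator $w$ or $b$ is zero, and its fraction is $0$ throughout that step.

The changes allowed by the axiom can only lower each $b_c$ and raise each $w_c$. So no term of (1) decreases. ∎

## Appendix C. Proof of Theorem 4 (The Square Root Function)

Permutation invariance and locality follow as in Theorem 1. Scaling the weights by $\alpha$ multiplies $Q_{\mathrm{sqrt}}$ by $\sqrt\alpha$. The score $w/\sqrt v$ is continuous for $v>0$, and also at $v=0$ because $0\le w/\sqrt v\le\sqrt v$. Monotonicity follows as in Appendix B from the two forms $w/\sqrt v=\sqrt v-b/\sqrt v$.

On $G_C$, (3) gives $w/\sqrt v\le\ell\sqrt v\le v$ for every non-empty set $d$. Equality holds exactly when $v=w=1$, which by Appendix A means $d\in C$. Summing over a clustering $D$ gives $Q_{\mathrm{sqrt}}(G_C,D)\le|C|$, with equality exactly when $D=C$. ∎
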